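# Global separable terminal costs for input-coupled linear networks: an exact criterion and application to distributed MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed model predictive control (MPC) by parallel coordinate descent uses a separable terminal cost and no terminal constraint. We determine when such a cost can be valid on the whole state space, for linear subsystems coupled through bounded inputs. A global separable terminal cost with a disturbance margin exists if and only if no mode is exponentially unstable and no $L_1$ seminorm is conserved by every subsystem while vanishing on the input directions. The cost can then be chosen smooth and convex, with a terminal feedback that uses only neighbouring states. For local quadratic costs the criterion has $L_2$ in place of $L_1$, and the two differ. A ring of three oscillators has separable terminal costs on every bounded set but no global one, and deciding global existence is coNP-hard.

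**Keywords:** Distributed model predictive control, separable terminal cost, input constraints, zonoids, coordinate descent.

## 1. Introduction

In cooperative MPC the subsystems of a network improve a common objective in parallel and stop when the sampling period ends. Necoara and Clipici [1] proposed a parallel coordinate descent method (PCDM) for this purpose. It needs only local communication when the subsystems are coupled through their inputs and the terminal cost is a sum of local terms. The method requires separable constraints, and no terminal constraint is imposed. The terminal cost of [1] is quadratic and decreases on a neighbourhood $\Omega$ of the origin, so the stability guarantee is local. We ask when some separable terminal cost allows $\Omega=\mathbb R^n$. The scheme is then stabilizing from every state, however short the horizon and however few the iterations.

For asymptotically stable subsystems, local Lyapunov equations suffice; the remaining modes are handled in [2] by a terminal equality constraint. Separable quadratic costs have since been studied through matrix inequalities [3,4], and product invariant sets through sufficient convex conditions [5]. Sufficient conditions and examples for separable nonquadratic control Lyapunov functions appear in [6]. Without separability, a stabilizable system is globally stabilizable by bounded inputs exactly when its spectral radius is at most one [7]. A mode on the unit circle makes the cost-to-go at least cubic, so a global terminal cost cannot be quadratic. The closest work is that of Kim, Yoon, Jadbabaie and De Persis [8], who give a global cubic terminal cost for neutrally stable systems. Their design is centralized, as are recent enlargements of the terminal region [9]. We know of no earlier criterion for the separable global problem.

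Our main result, Theorem 3, is such a criterion. Its necessity part assumes no regularity of the cost or feedback, and its sufficiency part allows arbitrary Jordan blocks on the unit circle. It also shows that the separable problem departs from the classical one: existence on every bounded set does not imply global existence. Local quadratic existence is a semidefinite feasibility problem, whereas global existence is coNP-hard.

The proofs draw on conjugate Lyapunov functions [10], low-gain Lyapunov equations [11], separation arguments for diagonal stability [12], and the link between stable laws and $L_p$ spaces [13].

Section 2 studies a separable inequality in the dual variables. Section 3 applies it to terminal costs and to the MPC scheme. Section 4 gives examples and the hardness result.

## 2. A separable Lyapunov inequality for block diagonal matrices

Write $\mathbb R^n=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_M}$, and let $E^i$ be the injection of the $i$th factor. Throughout, $A=\mathrm{diag}(A^{11},\dots,A^{MM})$ and $B\in\mathbb R^{n\times m}$. A function is *separable* if it has the form $\Phi(y)=\sum_i\Phi_i(y^i)$. We use $\|\cdot\|$ for the Euclidean norm, $\rho$ for the spectral radius and $\Phi^*$ for the convex conjugate. We also set
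$$D_\Phi(y',y)=\Phi(y')-\Phi(y)-\langle\nabla\Phi(y),y'-y\rangle .$$
The positive constants $c,C$ may change between occurrences. The convex function $h(t)=\sqrt{1+t^2}-1$ satisfies
$$\tfrac13\min(t^2,t)\le h(t)\le\min(t^2,t)\qquad(t\ge0).\tag{1}$$

**Definition 1.** For $1\le p\le2$, an *$L_p$ seminorm* is a function $\nu\ge0$ with $\nu(x)^p=\int|\langle x,\theta\rangle|^p\,d\mu(\theta)$, where $\mu$ is a finite measure on the unit sphere. It is *conserved* if $\nu\not\equiv0$ and
$$\nu(Bu)=0,\qquad \nu(E^iA^{ii}\xi)=\nu(E^i\xi)\qquad\forall u,\ i,\ \xi.\tag{2}$$

Invariance is required only one block at a time, so $\nu(Ax)=\nu(x)$ may fail. Geometrically, a conserved $L_1$ seminorm is the support function of a zonoid in $\ker B^T$ whose $i$th projection is mapped onto itself by $(A^{ii})^T$. For $p=2$ the zonoid is an ellipsoid.

We use two classical facts.

**(F1)** [14, Ch. 3]. An even function $\psi\ge0$ with $\psi(0)=0$ has *negative type* if $\sum_{a,b} c_ac_b\psi(x_a-x_b)\le0$ whenever $\sum_a c_a=0$. In that case $e^{-\psi}$ is positive definite, $1-e^{-\psi}$ has negative type, and $\sqrt\psi$ is subadditive. The class contains $\langle x,\theta\rangle^2$ and is closed under nonnegative mixtures.

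**(F2)** [15, Chs. 1–2]. The characteristic functions of symmetric $p$-stable random vectors are exactly the functions $e^{-\nu^p}$ with $\nu$ an $L_p$ seminorm. Such a vector $Y$ satisfies $\mathbb P(\|Y\|>r)=O(r^{-p})$. If $\nu\not\equiv0$, it is unbounded, and $\mathbb E\|Y\|=\infty$ when $p=1$.

### 2.1. Conserved seminorms as obstructions

**Theorem 1.** *Let $\nu$ be a conserved $L_p$ seminorm and let $Y$ have characteristic function $e^{-\nu^p}$. Then each block of $A^TY$ has the law of the corresponding block of $Y$. Suppose that a continuous separable $\Phi$ and a Borel function $\omega\ge0$ satisfy*
$$\Phi(A^Ty)-\Phi(y)\le C\|B^Ty\|-\omega(y)\qquad\forall y.\tag{3}$$
*Then $\mathbb E\,\omega(Y)<\infty$, and $\mathbb E\,\omega(Y)=0$ if $p>1$.*

**Proof.** Put $T_i=(A^{ii})^T$. By (2), $B^TY=0$ almost surely, and $T_iY^i$ has the characteristic function of $Y^i$.

Let $Z_i$ be the compact convex set with support function $\xi\mapsto\nu(E^i\xi)$. Then $T_iZ_i=Z_i$, so $T_i$ is bijective on the span of $Z_i$. This span contains $Y^i$ almost surely. Hence the event $G_i=\{Y^i\in rZ_i\}$ coincides almost surely with $\{T_iY^i\in rZ_i\}$. For $s_i=\Phi_i\circ T_i-\Phi_i$ this gives
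$$\mathbb E[s_i(Y^i);G_i]=0.$$

Taking $y=E^i\eta$ in (3) shows that $s_i(\eta)\le C\|\eta\|$. With $G=\bigcap_iG_i$, we obtain
$$\mathbb E[\omega(Y);G]\le-\sum_i\mathbb E[s_i(Y^i);G]=\sum_i\mathbb E[s_i(Y^i);G_i\setminus G]\le Cr\,\mathbb P(G^c).$$
Each $Z_i$ is a neighbourhood of zero in its span, so the last term is $O(r^{1-p})$ by (F2). Let $r\to\infty$. ∎

### 2.2. Solving the inequality when there is no obstruction

**Lemma 1.** *Let $\varphi:\mathbb R^d\to[0,\infty)$ be convex. Suppose that its zero set is a subspace $X$ and that it is invariant under translations by $X$. If $\rho(T)\le1$ and $\varphi\circ T\ge\varphi$, then $\varphi\circ T=\varphi$.*

**Proof.** The preimage $T^{-1}X$ lies in $X$ and has dimension at least $\dim X$, so it equals $X$. Thus $T$ induces an invertible map $\bar T$ on $\mathbb R^d/X$, with $|\det\bar T|\le1$.

For $\alpha>0$, the set $K_\alpha=\{\varphi\le\alpha\}$ is a convex body in the quotient. The body $\bar T^{-1}K_\alpha$ lies in $K_\alpha$ and has at least the same volume. The two therefore coincide for every $\alpha$. ∎

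**Theorem 2.** *Suppose that $\rho(A)\le1$ and that no $L_1$ seminorm is conserved. Then there are $\gamma>0$ and finite sums $\Phi^0_i(\eta)=\sum_kc_{ik}h(\langle\xi_{ik},\eta\rangle)$, with $c_{ik}\ge0$, such that $\Phi^0(y)=\sum_i\Phi_i^0(y^i)$ satisfies*
$$\Phi^0(A^Ty)-\Phi^0(y)\le\gamma\sum_{l=1}^m h\big((B^Ty)_l\big)-(M+1)\,h(\|y\|)\qquad\forall y.\tag{4}$$

**Proof.** *Step 1: separation.* On the compact space $\mathcal K=[0,\infty]\times S^{n-1}$ define the continuous functions
$$k_x(r,\theta)=\frac{h(r\langle x,\theta\rangle)}{h(r)},\qquad k_x(0,\theta)=\langle x,\theta\rangle^2,\qquad k_x(\infty,\theta)=|\langle x,\theta\rangle|.$$
Let $\mathcal C$ be the convex cone generated by $-\sum_lk_{Be_l}$ and all the functions $k_{E^iA^{ii}\xi}-k_{E^i\xi}$. If $\mathcal C$ contains a strictly negative function, scale it to be at most $-(M+1)$. Multiplying by $h(r)$ and setting $y=r\theta$ then gives (4).

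Suppose it contains none. The Hahn–Banach and Riesz theorems give a probability measure $\pi$ on $\mathcal K$ with $\int F\,d\pi\ge0$ for all $F\in\mathcal C$. We construct a conserved $L_1$ seminorm from $\pi$, which is a contradiction.

*Step 2: invariance.* The function $\varphi(x)=\int k_x\,d\pi$ is convex. Its zero set is the proper subspace $\{x:\langle x,\theta\rangle=0\ \pi\text{-a.e.}\}$, and it is invariant under translations by this subspace. The choice of $\pi$ gives $\varphi(Be_l)=0$ and $\varphi(E^iA^{ii}\xi)\ge\varphi(E^i\xi)$. By Lemma 1, $\varphi$ satisfies (2).

If $\pi$ is concentrated on $r=\infty$, then $\varphi$ is an $L_1$ seminorm and we are done. Assume from now on that $\pi(r<\infty)>0$.

*Step 3: homogenization.* Put
$$g(t)=th'(t)-h(t)=1-\frac1{\sqrt{1+t^2}}=\frac1{\Gamma(1/2)}\int_0^\infty(1-e^{-st^2})\,e^{-s}s^{-1/2}\,ds.$$
Let $g_x(r,\theta)=g(r\langle x,\theta\rangle)/h(r)$, with the values $\langle x,\theta\rangle^2$ at $r=0$ and $0$ at $r=\infty$. Then $0\le g_x\le k_x$, and $\frac{d}{dt}(k_{tx}/t)=g_{tx}/t^2$ on all of $\mathcal K$.

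The function $\psi(x)=\int g_x\,d\pi$ is continuous and not identically zero. It has negative type by (F1). Moreover,
$$\frac{\varphi(tx)}t-\frac{\varphi(sx)}s=\int_s^t\frac{\psi(\tau x)}{\tau^2}\,d\tau\qquad(0<s<t).$$
Differentiating in $t$ shows that $\psi$ satisfies (2). Taking $t=1$ shows that $\int_0^1\psi(\tau x)\tau^{-2}d\tau\le\varphi(x)$. Consequently
$$\nu(x)=\int_0^\infty\big(1-e^{-\psi(\tau x)}\big)\frac{d\tau}{\tau^2}$$
is finite, not identically zero, of negative type, and satisfies (2). A change of variables gives $\nu(\lambda x)=|\lambda|\nu(x)$. Together with subadditivity of $\sqrt\nu$, this implies continuity.

By (F1) and Bochner's theorem, $e^{-\nu}$ is a characteristic function. Its law is symmetric and $1$-stable by homogeneity. Thus $\nu$ is an $L_1$ seminorm by (F2). ∎

### 2.3. A superlinear correction for each block

The function $\Phi^0$ grows only linearly, so its conjugate has a bounded domain. We now spend part of the margin in (4) on superlinear growth. The first lemma is a form of the low-gain construction of [11].

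**Lemma 2.** *Let $T\in\mathbb R^{d\times d}$ have $\rho(T)\le1$. Put $s=0$ if $T$ is power bounded and $s=d-1$ otherwise. There are $c_0,C_0>0$ such that, for every sufficiently small $\varepsilon>0$, some inner-product norm satisfies*
$$|Ty|_\varepsilon\le(1-\varepsilon)|y|_\varepsilon+\varepsilon\|y\|,\qquad c_0\|y\|\le|y|_\varepsilon\le C_0\varepsilon^{-s}\|y\|.\tag{5}$$

**Proof.** If $T$ is power bounded, take a fixed inner-product norm in which $T$ is nonexpansive, scaled to be at most $\|\cdot\|$.

In general it suffices to obtain the two-sided bound together with
$$|Ty|_\varepsilon^2\le(1-2\varepsilon)|y|_\varepsilon^2+C\varepsilon\|y\|^2.\tag{6}$$
Indeed, $|Ty|_\varepsilon\le(|Ty|_\varepsilon^2+|y|_\varepsilon^2)/(2|y|_\varepsilon)$ then gives (5) after a constant rescaling of the norm. These requirements are preserved by similarities and direct sums. When $\rho(T)<1$ a fixed Lyapunov norm meets them.

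It remains to treat a spectrum on the unit circle. Let $|y|_\varepsilon^2=y^TSy$, where
$$S=2\varepsilon\sum_{k\ge1}(1-2\varepsilon)^{k-1}(T^{-k})^TT^{-k}.$$
Then $T^TST=(1-2\varepsilon)S+2\varepsilon I$, which gives (6). Since $\|T^{-k}\|=O(k^{d-1})$, we have $\|S\|=O(\varepsilon^{2-2d})$.

Taking determinants gives $\det((1-2\varepsilon)I+2\varepsilon S^{-1})=1$. Every eigenvalue of this matrix exceeds $1-2\varepsilon$, so
$$\frac1{\lambda_{\min}(S)}\le\frac{(1-2\varepsilon)^{1-d}-(1-2\varepsilon)}{2\varepsilon}=O(1).\qquad∎$$

**Lemma 3.** *Let $T$ and $s$ be as in Lemma 2, and let $\bar v,\eta>0$. There is an even $C^2$ function $\Psi$, with $\Psi(0)=0$ and with a bounded, everywhere positive definite Hessian, such that:*

*(a) $\|\nabla\Psi(y)\|^2\le Ch(\|y\|)$ for all $y$, and $\Psi(y)\ge c\|y\|^{1+1/(6s+2)}$ for $\|y\|\ge1$;*

*(b) for all $y,y'$ and all $\|v\|\le\bar v$,*
$$\Psi(Ty)-\Psi(y)+\langle y'-y,v\rangle-D_\Psi(y',y)\le h(\|y\|)+\eta\|v\|^2.$$

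**Proof.** Set $\sigma=4^s$, $b=4\sigma^3$, $a_k=2^{-k-1}$ and $\varepsilon_k=4^{-k}\varepsilon_0$. Choose $\varepsilon_0$ within the range of Lemma 2 and so small that
$$48\varepsilon_0\bar v\le c_0,\qquad12\varepsilon_0\le\eta c_0^2,\qquad12\varepsilon_0b\bar v^2\le h(1)c_0^2.\tag{7}$$
Write $|\cdot|_k$ for $|\cdot|_{\varepsilon_k}$, and define
$$\Psi=\sum_{k\ge0}\Psi_k,\qquad\Psi_k(y)=\frac{a_kb^k}{\varepsilon_k}\,h\Big(\frac{|y|_k}{b^k}\Big).$$

*Regularity and (a).* With $t_k=(2\sigma)^k$, the bound $|y|_k\le C\sigma^k\|y\|$ gives
$$\|\nabla^2\Psi_k\|\le C/t_k,\qquad\|\nabla\Psi_k(y)\|\le C\min(t_k,\|y\|/t_k).$$
Hence $\Psi$ is $C^2$ with bounded Hessian, which is positive definite because that of each $\Psi_k$ is. Splitting the sum at $t_k=\|y\|^{1/2}$ gives $\|\nabla\Psi(y)\|\le C\min(\|y\|,\|y\|^{1/2})$. If $b^k\le\|y\|<b^{k+1}$, then $\Psi(y)\ge\Psi_k(y)\ge c(2b)^k$. Since $\log_2b=6s+2$, these bounds and (1) prove (a).

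*Proof of (b).* Convexity of $h$, inequality (5) and $b^kh(t/b^k)\le h(t)$ yield
$$\Psi(Ty)-\Psi(y)\le h(\|y\|)-\sum_{k\ge0}a_kb^k\,h(|y|_k/b^k).\tag{8}$$

Let $k$ be the first index with $|y|_k\le b^k$; it exists because $b>\sigma$. The Hessian of $z\mapsto h(\|z\|)$ is at least $5^{-3/2}I$ on $\|z\|\le2$. Its Bregman distance from a base point in the unit ball to a point at distance $t$ is therefore at least $\min(t^2,t)/24$, where convexity covers $t>1$.

Apply this in the norm $|\cdot|_k$, with $t=|y'-y|_k/b^k$. Since $D_\Psi\ge D_{\Psi_k}$,
$$\langle y'-y,v\rangle-D_\Psi(y',y)\le b^k\Big(\frac{t\|v\|}{c_0}-\frac{2^k}{48\varepsilon_0}\min(t^2,t)\Big)\le\frac{12\varepsilon_0b^k}{2^kc_0^2}\|v\|^2.$$
For $t\ge1$, the last step uses the first condition in (7). If $k=0$, the right-hand side is at most $\eta\|v\|^2$. If $k\ge1$, it is at most $a_{k-1}b^{k-1}h(1)$. This is absorbed by term $k-1$ of (8), because $|y|_{k-1}>b^{k-1}$. ∎

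## 3. Application to distributed suboptimal MPC

### 3.1. MPC for input-coupled networks without a terminal constraint

We consider the networks for which PCDM communicates locally [1]:
$$x^i_{t+1}=A^{ii}x^i_t+\sum_{j\in\mathcal N^i}B^{ij}u^j_t,\qquad u_t^i\in U^i,\qquad i=1,\dots,M.$$
Each $U^i$ is a compact convex neighbourhood of zero, and $U=\prod_iU^i$. The stage cost is $\ell(x,u)=x^TQx+u^TRu$, with block diagonal $Q,R\succ0$. Put $q=\lambda_{\min}(Q)$. The MPC objective is
$$V_N(x,\mathbf u)=\sum_{t=0}^{N-1}\ell(x_t,u_t)+\ell_{\rm f}(x_N),\qquad x_0=x,\quad\mathbf u\in U^N.$$

**Definition 2.** A separable function $\ell_{\rm f}:\mathbb R^n\to[0,\infty)$ with $\ell_{\rm f}(0)=0$ is a *global separable terminal cost with margin $\delta\ge0$* if some map $\kappa:\mathbb R^n\to U$ and some constant $c_w\ge0$ satisfy
$$\ell_{\rm f}(Ax+B\kappa(x)+w)-\ell_{\rm f}(x)+\ell(x,\kappa(x))\le c_w\|w\|\qquad\forall x,\ \|w\|\le\delta.\tag{9}$$

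For $\delta=0$ this is the terminal condition of [1] with $\Omega=\mathbb R^n$. A positive margin adds tolerance of small disturbances, as sought in [8].

A *contractive product set* is a product $K=\prod_iK^i$ of compact convex neighbourhoods of zero with the following property: for some $\lambda<1$, every $x\in K$ admits $u\in U$ with $Ax+Bu\in\lambda K$.

### 3.2. Existence and synthesis of a global terminal cost

**Theorem 3.** *The following statements are equivalent.*

*(i) There is a global separable terminal cost with positive margin.*

*(ii) $\rho(A)\le1$ and no $L_1$ seminorm is conserved.*

*(iii) $\rho(A)\le1$ and there is a contractive product set.*

*(iv) Statement (i) holds with strongly convex $C^2$ functions $\ell_{\rm f}^i$ of growth $O(\|x^i\|^{6n_i-3})$ and with*
$$\kappa^j(x)=-\alpha\,h'\Big(\beta\sum_{i:\,j\in\mathcal N^i}(B^{ij})^T\nabla\ell^i_{\rm f}(A^{ii}x^i)\Big).\tag{10}$$
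*Here $\alpha,\beta>0$, and the saturation $h'(t)=t/\sqrt{1+t^2}$ acts componentwise.*

*If $A$ is power bounded, they are also equivalent to:*

*(v) There is a global separable terminal cost with margin $0$ and $\ell_{\rm f}(x)\le C(1+\|x\|^3)$.*

*Finally, if an $L_p$ seminorm with $1<p\le2$ is conserved, there is no global separable terminal cost, even with margin $0$.*

**Proof.** *Necessity.* Suppose that (9) holds. Then $\ell_{\rm f}(x)\ge q\|x\|^2$, and every nominal trajectory under $\kappa$ tends to zero. This forces $\rho(A)\le1$, since bounded inputs cannot stop a large exponentially unstable mode.

The conjugate $\Phi=\ell_{\rm f}^*$ is finite, convex, nonnegative and separable. With $\bar u=\max_{u\in U}\|u\|$, Fenchel's inequality and (9) give
$$\langle A^Ty,x\rangle-\ell_{\rm f}(x)+q\|x\|^2+\langle y,w\rangle-c_w\|w\|\le\Phi(y)+\bar u\|B^Ty\|.$$
Optimize over $w$, and let $x$ run through a maximizing sequence for $\Phi(A^Ty)$. Along this sequence $\|A^Ty\|\,\|x\|\ge\Phi(A^Ty)-o(1)$. Hence (3) holds with
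$$\omega(y)=\delta\,(\|y\|-c_w)_++q\,\frac{\Phi(A^Ty)^2}{\|A^Ty\|^2},$$
where the last term is zero if $A^Ty=0$.

Suppose that an $L_p$ seminorm is conserved, and let $Y$ be as in Theorem 1. By (F2) and the equality of the block laws, $A^TY$ is unbounded. For $p=1$ we also have $\mathbb E\|Y\|=\mathbb E\|A^TY\|=\infty$. Each of the following cases contradicts Theorem 1.

- If $p=1$ and $\delta>0$, the first term of $\omega(Y)$ has infinite mean.
- If $p=1$ and (v) holds, then $\Phi(z)\ge c\|z\|^{3/2}-C$. Thus $\omega(y)\ge c\|A^Ty\|-C$, and the mean is again infinite.
- If $p>1$, note that $\Phi(z)\ge\|z\|_\infty-\max_{l,\pm}\ell_{\rm f}(\pm e_l)>0$ for large $z$. Thus $\mathbb E\,\omega(Y)>0$.

This proves (i)⇒(ii), (v)⇒(ii) and the final assertion.

*(iii)⇒(ii).* The support function $\Phi$ of $K$ is separable and satisfies (3) with $\omega(y)=(1-\lambda)\Phi(y)\ge c\|y\|$. Apply Theorem 1.

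*(ii)⇒(iii).* Replace $y$ by $ty$ in (4), divide by $t$, and let $t\to\infty$. The limit of $\Phi^0(ty)/t$ is the support function of a product of zonotopes. Adding a sufficiently small cube gives a product set $K$ whose support function $\Phi$ satisfies, for some $\lambda<1$,
$$\Phi(A^Ty)-\gamma\sum_l|(B^Ty)_l|\le\Phi(y)-\|y\|\le\lambda\Phi(y).$$
Thus $AK\subset\lambda K+B[-\gamma,\gamma]^m$, and a small multiple of $K$ is contractive.

*(ii)⇒(iv).* Take $\Phi^0$ and $\gamma$ from Theorem 2, and put $u(y)=-\gamma h'(B^Ty)$. By (1), $\|u(y)\|^2\le C_1h(\|y\|)$, where $C_1$ depends only on $\gamma$ and $B$. Set $\bar v=\gamma\sqrt m\|B\|+1$, and choose $\eta>0$ with $2\eta\|B\|^2C_1\le1/4$.

Apply Lemma 3 to each $(A^{ii})^T$, and let $\Psi$ now denote the separable sum of the resulting functions. Define
$$\Phi=\Phi^0+\Psi,\qquad V=\Phi^*.$$
The function $\Phi$ is even, superlinear and $C^2$, with $0\prec\nabla^2\Phi\preceq LI$ for some $L$. Hence $\nabla\Phi$ is a diffeomorphism. It follows that $V$ is separable, $C^2$ and strongly convex, with minimum $V(0)=0$. By Lemma 3(a), its $i$th term grows with degree at most $6n_i-3$, and at most $3$ if $A^{ii}$ is power bounded.

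Fix $x$ and $\|w\|\le1/12$. Put $y=\nabla V(Ax)$, $u=u(y)$ and $v=Bu+w$, so that $\|v\|\le\bar v$. Since $Ax=\nabla\Phi(y)$,
$$V(Ax+v)=\langle A^Ty,x\rangle-\Phi(y)+\langle y,v\rangle+\sup_{y'}\big[\langle y'-y,v\rangle-D_\Phi(y',y)\big].$$
Since $\nabla\Phi$ is $L$-Lipschitz,
$$V(x)\ge\langle A^Ty,x\rangle-\Phi(A^Ty)+\Delta,\qquad\Delta=\tfrac1{2L}\|x-\nabla\Phi(A^Ty)\|^2.$$
We also have $D_\Phi\ge D_\Psi$. Moreover $\langle y,Bu\rangle\le-\gamma\sum_lh((B^Ty)_l)$, because $th'(t)\ge h(t)$. Combining these facts with (4), and with Lemma 3(b) in each of the $M$ blocks, gives
$$V(Ax+v)-V(x)\le-\Delta-h(\|y\|)+\langle y,w\rangle+\eta\|v\|^2.$$

By the choice of $\eta$, we have $\eta\|v\|^2\le\frac14h(\|y\|)+2\eta\|w\|^2$. By (1), $\langle y,w\rangle\le\frac14h(\|y\|)+3\|w\|^2$. The gradient of $\Phi^0$ is bounded, Lipschitz and zero at the origin. With Lemma 3(a), this gives $\|\nabla\Phi(A^Ty)\|^2\le Ch(\|y\|)$. Therefore $\|x\|^2+\|u\|^2\le C(\Delta+h(\|y\|))$, and
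$$V(Ax+Bu+w)-V(x)\le-c\,(\|x\|^2+\|u\|^2)+C\|w\|^2.$$

Choose $\tau>0$ with $\tau[-\gamma,\gamma]^m\subset U$. For a sufficiently large $\Lambda$, the pair
$$\ell_{\rm f}(x)=\Lambda V(x/\tau),\qquad\kappa(x)=\tau\,u\big(\nabla V(Ax/\tau)\big)$$
satisfies (9) with $\delta=\tau/12$, and $\kappa$ has the form (10). This proves (iv), and also (v) when $A$ is power bounded. The implication (iv)⇒(i) is immediate. ∎

The local quadratic problem has a parallel answer, by standard semidefinite duality.

**Lemma 4.** *Let $\rho(A)\le1$. There are a block diagonal $P\succ0$ and a matrix $F$ with $(A+BF)^TP(A+BF)\prec P$ if and only if no $L_2$ seminorm is conserved.*

**Proof.** Put $S=P^{-1}$. Eliminating $F$, the condition says that $ASA^T-S$ is negative definite on $\ker B^T$. By separation, this is infeasible exactly when some nonzero $X\succeq0$ has $XB=0$ and $\operatorname{tr}X(ASA^T-S)\ge0$ for all block diagonal $S\succeq0$. For $\nu(x)^2=x^TXx$, the latter means $\nu(E^iA^{ii}\xi)\ge\nu(E^i\xi)$. Lemma 1 turns this into equality. ∎

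### 3.3. Stability of the MPC scheme

For $f=V_N(x,\cdot)$, one PCDM iteration updates all local input sequences by
$$\mathbf u^i\leftarrow\Big(1-\frac1M\Big)\mathbf u^i+\frac1M\,\mathrm{Proj}_{(U^i)^N}\Big(\mathbf u^i-\frac1{L_i}\nabla_if(\mathbf u)\Big).$$
Here $L_i$ bounds the $i$th diagonal Hessian block of $f$ on $U^N$. The new point is an average of $M$ feasible descent steps, so it is feasible and does not increase the convex function $f$ [1].

After any number of iterations, the first input is applied. The next warm start is the shifted sequence with $\kappa(x_N)$ appended. The usual argument for suboptimal MPC [16] now applies globally.

**Theorem 4.** *Use the cost and feedback of Theorem 3(iv), any $N\ge1$, any $x_0$, and any feasible initial guess $\tilde{\mathbf u}$. Then the nominal closed loop satisfies*
$$\sum_{t\ge0}\ell(x_t,u_t)\le V_N(x_0,\tilde{\mathbf u}).$$
*In particular $x_t\to0$, and for $\tilde{\mathbf u}=0$ also $\sup_t\|x_t\|\to0$ as $x_0\to0$.*

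*Under additive disturbances $\|w_t\|\le\bar w$ with $\|A^N\|\bar w\le\delta$, the state is bounded, and*
$$\limsup_{k\to\infty}\frac1k\sum_{t<k}\|x_t\|^2\le C(\bar w+\bar w^2).$$

**Proof.** Let $J_t$ be the cost of the plan used at time $t$, with predicted states $z_0,\dots,z_N$. The next warm start has states $z_{s+1}+A^sw_t$ for $s<N$, and terminal state $Az_N+B\kappa(z_N)+A^Nw_t$. Since $\|z_s\|\le C(1+\|x_t\|)$, inequality (9) gives
$$J_{t+1}\le J_t-\ell(x_t,u_t)+C\|w_t\|(1+\|x_t\|+\|w_t\|).$$
Summation proves the nominal claims.

In the disturbed case, $J_{t+1}\le J_t-\frac q2\|x_t\|^2+C(\bar w+\bar w^2)$, which gives the average bound. It also shows that $J_t$ can increase only while $x_t$ lies in a fixed ball, where $J_t$ is bounded. Hence $J_t$ is bounded, and so is $x_t$. ∎

### 3.4. Distributed implementation

Because $\ell_{\rm f}$ is separable, the objective has the same sparsity as in [1]. Feedback (10) uses only the subsystems on which input $j$ acts, and those subsystems already contribute to $\nabla_jf$. The constant $L_j$ now depends on their current states.

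Evaluating $\nabla\ell^i_{\rm f}$ requires an unconstrained convex problem of dimension $n_i$. The only coupled design step is (4), which is linear in $c_{ik}$ and $\gamma$ and is solved offline. Section 4.3 shows that this step can be hard.

## 4. Examples and complexity

### 4.1. Networks of integrator chains

**Corollary 1.** *Suppose that $\rho(A)\le1$ and that the spectrum of each $A^{ii}$ meets the unit circle at most in one point $\lambda_i\in\{1,-1\}$. Then statements (i)–(iv) hold if and only if*
$$\operatorname{rank}\big[\mathrm{diag}(A^{ii}-\lambda_iI)\ \ B\big]=n.$$
*If every $\lambda_i$ equals $1$, this is just stabilizability of $(A,B)$.*

**Proof.** A nonzero left null vector $y$ gives the conserved seminorm $|\langle y,x\rangle|$.

Conversely, let $\nu$ be conserved. Then $A^{ii}$ induces an isometry on the quotient by the kernel of $\nu\circ E^i$. This isometry is diagonalizable with unimodular eigenvalues, so it equals $\lambda_iI$. Thus $\nu$ vanishes on the range of the displayed matrix, whose rank must be less than $n$. ∎

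### 4.2. A ring of three oscillators

Let $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$, $a>0$ and $|u^i|\le1$. Consider
$$\begin{aligned}x^1_+&=Jx^1+(1,0)^Tu^1-(1,1)^Tu^3,\\x^2_+&=Jx^2+(0,a)^Tu^2-(1,0)^Tu^1,\\x^3_+&=Jx^3+(1,0)^Tu^3-(0,1)^Tu^2.\end{aligned}$$

**Theorem 5.** *This network has a global separable terminal cost with positive margin exactly when $a\notin[1,2]$. For $1<a<2$ it has none, even with margin $0$. Nevertheless, for $a>\sqrt2$ it has separable quadratic terminal costs, with decentralized feedback $u^i=F^ix^i$, on invariant ellipsoids containing any prescribed bounded set.*

**Proof.** The range of $B$ is the kernel of the surjection
$$\Pi x=(x^1_1+x^2_1+x^3_1,\ \ x^1_2+x^3_1,\ \ x^2_2+ax^3_2).$$
Conserved seminorms therefore correspond to nonzero seminorms $\nu$ on $\mathbb R^3$ that are invariant under a quarter turn on three planes. The planes have the ordered bases $(e_1,e_2)$, $(e_1,e_3)$ and $(e_1+e_2,ae_3)$. Invariance forces
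$$\nu(e_1)=\nu(e_2)=\nu(e_3)>0,\qquad\nu(e_1\pm e_2)=a\,\nu(e_1).$$
The triangle inequality then gives $1\le a\le2$.

Conversely, let $1\le p\le2$. For $a=2^{1/p}$, the $\ell_p$ norm has the three invariances. For $a=2^{1-1/p}$, so does the norm defined by
$$\nu(z)^p=\tfrac12|z_1+z_2|^p+\tfrac12|z_1-z_2|^p+|z_3|^p.$$
These cases cover $[1,2]$, with $p>1$ in the interior. Theorem 3 proves the first two claims.

For $a>\sqrt2$, choose $a^2k_2>k_1>2k_3>2k_2>0$. Put $z=Ax$ and $u=-\varepsilon(k_1z^1_1,\ k_2az^2_2,\ k_3z^3_1)$. The inequality $2s(s-t)\ge s^2-t^2$ gives $2\langle z,Bu\rangle\le-\varepsilon\sum_i(z^i)^TH^iz^i$, where $H^1,H^2,H^3$ represent the forms
$$k_1\xi_1^2-k_3(\xi_1+\xi_2)^2,\qquad a^2k_2\xi_2^2-k_1\xi_1^2,\qquad k_3\xi_1^2-k_2\xi_2^2.$$
All three traces are positive. Write $H^i=t_iI+2D^i$ with $t_i>0$ and $\operatorname{tr}D^i=0$. Then $JD^iJ^T=-D^i$. With $P=\mathrm{diag}(I+\varepsilon D^i)$, we get
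$$x_+^TPx_+-x^TPx\le-\varepsilon\sum_it_i\|x^i\|^2+O(\varepsilon^2)\|x\|^2.$$
For small $\varepsilon$, a large multiple of $x^TPx$ therefore satisfies (9) with $w=0$. The feedback is admissible on a sublevel set containing a ball of radius of order $1/\varepsilon$. ∎

### 4.3. Complexity for general networks

**Theorem 6.** *For rational data, deciding whether a global separable terminal cost exists is coNP-hard, whether or not a positive margin is required. This remains true when every $A^{ii}$ equals $J$ and a local separable quadratic terminal cost is known to exist.*

**Proof.** Put $M=k(k-1)/2$. The cut cone $\mathrm{CUT}_k\subset\mathbb R^M$ is generated by the vectors $\chi^S$, for $S\subset\{1,\dots,k-1\}$. Here $\chi^S_{ab}=1$ if exactly one of $a,b$ lies in $S$, and $\chi^S_{ab}=0$ otherwise. This cone is full-dimensional and consists of the distance vectors of $k$ points in $L_1$. It includes all Euclidean distance vectors, and membership in it is NP-complete [17,18].

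Given a nonnegative integer vector $d$, put $d'=d+\mathbf 1/(2M\cdot M!)$. The vector $\mathbf 1$ is proportional to the sum of all generators, so it is interior to the cone. Hence $d\in\mathrm{CUT}_k$ implies that $d'$ is interior. Facets have integer normals with entries at most $M!$ in absolute value, so $d\notin\mathrm{CUT}_k$ implies $d'\notin\mathrm{CUT}_k$.

Let $e_0,\dots,e_{k-1}$ be the standard basis of $\mathbb R^k$, and put $e_k=0$. Use one subsystem with matrix $J$ for each pair $1\le a<b\le k$. Define the surjection
$$\Pi x=\sum_{a<b}\big[x_1^{ab}(e_a-e_b)+x_2^{ab}d'_{ab}e_0\big].$$
Let $B$ be the orthogonal projector onto $\ker\Pi$. Take $U$ to be the unit box and $Q=R=I$.

A conserved seminorm has the form $\nu\circ\Pi$ with $\nu(e_a-e_b)=d'_{ab}\nu(e_0)$. Necessarily $\nu(e_0)>0$, since otherwise $\nu\equiv0$. A conserved $L_p$ seminorm thus embeds $d'$ in $L_p$. If $d\notin\mathrm{CUT}_k$, Theorem 3 therefore gives a terminal cost with positive margin.

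If $d\in\mathrm{CUT}_k$, then for some $p>1$ close to $1$ we can write $(d'_{ab})^p=\sum_S\lambda_S\chi^S_{ab}$ with $\lambda_S\ge0$. Set
$$\nu(z)^p=|z_0|^p+\sum_S\lambda_S\Big|\sum_{a\in S}z_a\Big|^p.$$
On block $ab$ we have $\nu(\Pi E^{ab}\xi)^p=(d'_{ab})^p(|\xi_1|^p+|\xi_2|^p)$. So $\nu\circ\Pi$ is conserved, and no global separable terminal cost exists.

Finally, if $d'$ is not Euclidean, Lemma 4 supplies a local quadratic cost. The Euclidean case is recognized in polynomial time by testing a Gram matrix for semidefiniteness, and it implies $d\in\mathrm{CUT}_k$. In that case, output the ring of Section 4.2 with $a=3/2$ instead. ∎

## 5. Conclusions

For input-coupled networks without exponentially unstable modes, conserved $L_2$ seminorms are the exact obstruction to local separable quadratic terminal costs. Conserved $L_1$ seminorms are the exact obstruction to global separable costs with positive margin. When the latter obstruction is absent, the scheme of [1] becomes globally stabilizing after a change of its terminal cost and feedback.

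One critical case is not decided here. It concerns costs with margin zero and unrestricted growth, when an $L_1$ seminorm is conserved but no $L_p$ seminorm with $p>1$ is. Networks coupled through their states are also outside the present criterion.
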